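\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\reg}{\mathrm{regret}_c(T,w^*)}
\begin{document}
\title{Asynchronous COMID with Sparse Transmitted Data: The Sharp Cost of Delay on Parameter Server}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asynchronous COMID keeps the regularizer on the server so that workers can transmit sparse gradients. Cheng, Li and Zhang bounded its regret by $O(\sqrt{mT})$ for $T$ updates with delay $m-1$, a bound that gains nothing from the sparsity. We show that sparsity reduces the cost of delay from polynomial to logarithmic, with no change to the algorithm. If each feature occurs in at most $\kappa$ concurrent gradients, the Euclidean regret is $O(\sqrt{\kappa T}\ln(em/\kappa))$. This holds for adversarial non-smooth losses, every convex domain and regularizer, and every schedule of $m$ workers. We also prove that the logarithm is necessary and find its coefficient. For diameter $R$, gradient bound $G$, large $m/\kappa$ and long horizons, the worst-case regret at the best constant step size is $(\sqrt2/\pi+o(1))RG\sqrt{\kappa T}\ln(m/\kappa)$.
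\end{abstract}

\section{Introduction}
Sparse gradients are cheap to transmit. They should also be cheap to delay, since two workers that touch different features seem not to interfere. A constraint or a non-separable regularizer breaks this reasoning: after the server's proximal step, a gradient with one nonzero entry may have moved every coordinate of the model. In this paper we determine how much interference such steps can create.

\subsection{Delayed gradient methods and Parameter Server}
On a Parameter Server, each of $m$ workers reads the model, computes a gradient, returns it and reads again. With a fixed delay $m-1$, the optimal regret for unrestricted gradients has order $\sqrt{mT}$ \cite{WO,LSZ}. For variable delays the corresponding bound is $\sqrt{T+d_{\rm tot}}$, where $d_{\rm tot}$ is the total delay \cite{QK,JGS16,RAR}.

Sparsity is known to help in two situations. On product domains one can work coordinate by coordinate and count only overlapping updates \cite{MS}. When supports are random and each feature is rare, serial rates are available \cite{Hogwild,DJM,PLL}, and Joulani, Gy\"orgy and Szepesv\'ari obtain them for dual averaging under general convex constraints \cite{JGS19}. Those works also treat lock-free shared memory. We keep the consistent reads of a server, but assume neither separability nor randomness.

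\subsection{COMID algorithm and asynch-COMID}
COMID \cite{COMID} linearizes the loss and retains the regularizer $r$ exactly. Cheng, Li and Zhang \cite{CLZ} feed it delayed gradients and call the result asynch-COMID. Their main theorem, for a fixed delay $\tau_{max}$, states
\[
\reg\le\frac{B_\psi(w^*,w_1)}{\eta}+\sum_{i=1}^{\tau_{max}}r(w_i)+\tau_{max}\eta\alpha T(2M_{out}^2+M_{in}M_{out}).
\]
Here $\alpha$ depends on the mirror map $\psi$, and $M_{out},M_{in}$ bound the subgradients with and without $r$.

The closest refinement we know is due to Flaspohler et al.\ \cite{Flas}. For delayed mirror descent, it charges each step the norm of one gradient times the norm of the sum of the outstanding gradients. If each feature occurs in at most $\kappa$ of these gradients, the sum has norm at most $G\sqrt{\kappa m}$. The resulting Euclidean rates compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
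\begin{tabular}{|l|c|c|}
\hline
Analysis & Order of regret$/(RG\sqrt T)$ & Case $\kappa=1$\\ \hline
Cheng, Li and Zhang \cite{CLZ} & $\sqrt m$ & $m^{1/2}$\\ \hline
Flaspohler et al.\ \cite{Flas}, $r=0$ & $(\kappa m)^{1/4}$ & $m^{1/4}$\\ \hline
This paper & $\sqrt\kappa\,\ln(em/\kappa)$ & $\ln(em)$\\ \hline
\end{tabular}
\end{center}

\subsection{Applications: asynch-FTRL-proximal and the $L2$ norm trick}
Our upper bounds apply to both methods studied in \cite{CLZ}. Asynch-FTRL-proximal has the same iterates as asynch-COMID \cite[Theorem 4]{CLZ}, following McMahan \cite{McM}, so it is covered when its learning rate is constant. The $L2$ update $w_k=(1-\eta_0\lambda)w_{k-1}-\eta_0g_k$, with $\eta_0\lambda<1$, is exactly Euclidean asynch-COMID with $r=\frac\lambda2\|\cdot\|_2^2$ and $\eta=\eta_0/(1-\eta_0\lambda)$.

\subsection{Summary}
We prove three results about the unmodified algorithm.
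\begin{enumerate}
\item A regret bound in terms of window sums of the gradients, for every norm and schedule, with no bound on the subgradients of $r$ (Theorem~\ref{general}). It recovers the rate of \cite{CLZ} for dense data. For sparse data, delay costs a logarithm in Euclidean geometry and a constant when the dual norm is $\ell_q$ with $q>2$ (Corollary~\ref{sparse}).
\item A refinement of the Euclidean bound with leading constant $\sqrt2/\pi$ after tuning (Theorem~\ref{sharp}).
\item A lower bound with the same constant (Theorem~\ref{exact}).
\end{enumerate}
The lower bound concerns asynch-COMID, not all algorithms. For fixed delay and $r=0$, a server that updates only once per $m$ arrivals, as in mini-batching \cite{Dekel}, sees $T/m$ gradients of norm at most $G\sqrt{\kappa m}$ with bounded delay. The usual analysis then gives $O(RG\sqrt{\kappa T})$. Our logarithm is thus what asynch-COMID pays for taking a proximal step at every arrival.

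Several tools come from elsewhere. Using an earlier iterate as comparator is familiar from last-iterate analysis \cite{SZ}. Our summation over dyadic scales follows the idea of the Rademacher--Menshov theorem \cite{KS}, and the factor $\frac1\pi\ln n$ also appears in triangular truncation \cite{Mathias}. Building a convex set from prescribed normal vectors is a device of performance estimation \cite{THG}.

Section II contains the proofs, and Section III concludes.

\section{Proof and analysis}
\subsection{Notations, setting and assumptions}
Let $\Omega\subseteq\mathbb R^d$ be closed and convex. The function $\psi$ is differentiable, and its Bregman divergence satisfies $B_\psi(w,v)\ge\frac12\|w-v\|^2$ on $\Omega$. The dual norm is $\|\cdot\|_*$. The losses $L_k$ and the regularizer $r$ are convex and finite on $\Omega$, and $r$ is closed and bounded below. Starting from $w_0\in\Omega$, the server computes, for $k=1,\dots,T$,
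\begin{equation}\label{update}
w_k=\mathop{\rm argmin}_{w\in\Omega}\{\eta\ip{g_k}{w}+\eta r(w)+B_\psi(w,w_{k-1})\},\qquad g_k\in\partial L_k(w_{\tau(k)}).
\end{equation}
Set $w_a=w_0$ for $a<0$, $w_a=w_T$ for $a>T$, and $g_k=0$ for $k\notin[1,T]$. Each loss is charged at the model its worker read:
\[
\reg=\sum_{k=1}^T\big[L_k(w_{\tau(k)})+r(w_{\tau(k)})-L_k(w^*)-r(w^*)\big].
\]
Write $\Delta=r(w_0)-\inf_\Omega r$. For $L1$ and $L2$ regularization started at zero, $\Delta=0$.

An \emph{$m$-worker schedule} is an injective map $\tau$ with $1-m\le\tau(k)<k$. The labels $1-m,\dots,0$ stand for the initial reads, and each later model is read at most once. Individual delays may be arbitrarily long. Fixed delay is the case $\tau(k)=k-m$, with $m=\tau_{max}+1$. Injectivity gives $\sum_k\tau(k)\ge\sum_k(k-m)$, that is,
\begin{equation}\label{age}
\sum_{k=1}^T(k-\tau(k))\le mT.
\end{equation}

A run has \emph{load at most $\kappa$}, where $\kappa\in\{1,\dots,m\}$, if for every integer $a$ each coordinate is nonzero in at most $\kappa$ of the gradients indexed by each of
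\begin{equation}\label{sets}
\{k:a<k\le a+m\},\qquad\{k:a<\tau(k)\le a+m\},\qquad\{k:\tau(k)<a<k\}.
\end{equation}
For fixed delay this simply says that each feature occurs at most $\kappa$ times among $m$ consecutive gradients. The three sets have at most $m$ elements each. For the third, at most $a+m-1$ indices satisfy $\tau(k)<a$, and for $1\le a\le T$ these include $1,\dots,a$. So every run has load at most $m$.

Let $\delta_k=w_k-w_{k-1}$. List the gradients in order of reading by setting $h_{\tau(k)}=g_k$ and $h_a=0$ otherwise. Let $o_a=\sum_{k:\tau(k)<a<k}g_k$. With sums over all $a\in\mathbb Z$, define
\begin{align*}
S(n)^2&=\frac1n\sum_a\|g_{a+1}+\dots+g_{a+n}\|_*^2,& X(n)^2&=\frac1n\sum_a\|w_{a+n}-w_a\|^2,\\
S'(n)^2&=\frac1n\sum_a\|h_{a+1}+\dots+h_{a+n}\|_*^2,& \Phi(n)^2&=\frac1n\sum_a\|o_a\|_*^2.
\end{align*}
The letter $C$ denotes absolute constants. All upper bounds hold run by run, so the losses and the schedule may be chosen adaptively.

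\subsection{Regret of asynchronous COMID}
We compare the iterates with their moving averages $v^n_a=\frac1n\sum_{l=1}^nw_{a-l}$. Put $Z=\sum_{k=1}^TB_\psi(w_k,w_{k-1})$ and
\[
A(n)=\sum_k\ip{g_k}{v_k^n-w_k},\qquad A'(n)=\sum_a\ip{h_a}{w_a-v_{a+1}^n},\qquad Y(n)^2=2\eta A(n)-2Z+2\eta m\Delta.
\]
The next lemma shows that the last expression is nonnegative for $n\le m$, and we take $Y(n)\ge0$.

\begin{lemma}\label{basic}
For $1\le n\le m$ we have $X(n)^2\le Y(n)^2$, and for every $w^*\in\Omega$,
\begin{equation}\label{decomp}
\reg\le\frac{B_\psi(w^*,w_0)}\eta+\frac{Y(n)^2}{2\eta}+A'(n)+\Phi(n)Y(n).
\end{equation}
Moreover $A'(1)=0$ and $Y(1)^2\le\eta^2S(1)^2+2\eta m\Delta$.
\end{lemma}
\begin{proof}
We may assume $\inf_\Omega r=0$. The optimality condition of \eqref{update} and the three-point identity give, for every $w\in\Omega$,
\begin{equation}\label{three}
\eta\big[\ip{g_k}{w_k-w}+r(w_k)-r(w)\big]\le B_\psi(w,w_{k-1})-B_\psi(w,w_k)-B_\psi(w_k,w_{k-1}).
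\end{equation}
Take $w=w_a$ and sum over $k\in(a,a+n]\cap[1,T]$:
\[
\tfrac12\|w_{a+n}-w_a\|^2\le\sum_k\big[\eta\ip{g_k}{w_a-w_k}+\eta r(w_a)-\eta r(w_k)-B_\psi(w_k,w_{k-1})\big].
\]
Now sum over $a$ and divide by $n$. Each $k$ occurs with $a=k-l$ for $l=1,\dots,n$, and $\sum_{k=1}^T[r(w_{k-l})-r(w_k)]\le l\Delta\le m\Delta$. This proves $X(n)^2\le Y(n)^2$.

The positive values of $\tau$ are distinct, and at most $m$ values are nonpositive. Hence $\sum_{k=1}^T[r(w_{\tau(k)})-r(w_k)]\le m\Delta$. Convexity of $L_k$ and \eqref{three} with $w=w^*$ yield
\[
\reg\le\frac{B_\psi(w^*,w_0)-Z}\eta+m\Delta+\sum_k\ip{g_k}{w_{\tau(k)}-w_k}.
\]
Split $w_{\tau(k)}-w_k$ at $v^n_{\tau(k)+1}$ and $v^n_k$. The outer pieces sum to $A'(n)$ and $A(n)$. Since $v_a^n-v_{a+1}^n=(w_{a-n}-w_a)/n$, the middle pieces sum to
\[
\frac1n\sum_a\ip{o_a}{w_{a-n}-w_a}\le\Phi(n)X(n).
\]
This gives \eqref{decomp}. The last claims follow from $v^1_{a+1}=w_a$ and $-2\eta\ip{g_k}{\delta_k}-\|\delta_k\|^2\le\eta^2\|g_k\|_*^2$.
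\end{proof}

Thus $A$ controls the movement of the model at one scale. That movement in turn controls $A$ at the next scale.

\begin{theorem}\label{general}
For any $m$-worker schedule and any integer $J\ge0$ with $2^J\le m$, put
\[
\Lambda=\Big(\sum_k\|g_k\|_*^2+\frac{2m\Delta}\eta\Big)^{1/2}+\frac12\sum_{j=0}^{J-1}\max\{S(2^j),S'(2^j)\}.
\]
Then, for every $w^*\in\Omega$,
\[
\reg\le\frac{B_\psi(w^*,w_0)}\eta+\eta\Lambda\big(\Lambda+\Phi(2^J)\big).
\]
\end{theorem}
\begin{proof}
We have $v_k^{2n}-v_k^n=\frac1{2n}\sum_{l=1}^n(w_{k-l-n}-w_{k-l})$. By Cauchy--Schwarz,
\[
A(2n)-A(n)=\frac1{2n}\sum_a\ip{g_{a+1}+\dots+g_{a+n}}{w_{a-n}-w_a}\le\tfrac12S(n)X(n).
\]
In the same way, $A'(2n)-A'(n)\le\frac12S'(n)X(n)$. For $2n\le m$, Lemma~\ref{basic} gives
\[
Y(2n)^2\le Y(n)^2+\eta S(n)Y(n)\le\big(Y(n)+\tfrac\eta2S(n)\big)^2.
\]
Let $\Lambda_j$ be $\Lambda$ with $J$ replaced by $j$. By induction $Y(2^j)\le\eta\Lambda_j$, and so
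\[
A'(2^J)\le\eta\sum_{j<J}(\Lambda_{j+1}-\Lambda_j)\Lambda_j\le\eta\Lambda^2/2.
\]
Insert both estimates into \eqref{decomp} with $n=2^J$.
\end{proof}

\begin{corollary}\label{sparse}
Suppose $\|g_k\|_*\le G$ and the load is at most $\kappa$. For the Euclidean norm,
\[
\reg\le\frac{B_\psi(w^*,w_0)}\eta+Cm\Delta+C\eta\kappa G^2T\ln^2\frac{em}\kappa.
\]
If $\|\cdot\|_*=\|\cdot\|_q$ with $2<q\le\infty$ and $T\ge m$, the last term can be replaced by $C_q\eta\kappa G^2T$, where $C_q$ depends only on $q$.
\end{corollary}
\begin{proof}
Put $\sigma=G\sqrt{\kappa T}$ and $J=\lfloor\log_2m\rfloor$. In any norm, $S(n),S'(n)\le G\sqrt{nT}$. So the scales $2^j\le\kappa$ contribute at most $C\sigma$ to $\Lambda$.

Let $I$ be a subset of one of the sets \eqref{sets}. Cauchy--Schwarz in each coordinate gives $\|\sum_{k\in I}g_k\|_2^2\le\kappa\sum_{k\in I}\|g_k\|_2^2$. In the Euclidean case, this and \eqref{age} show that
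\begin{equation}\label{bessel}
S(n)\le\sigma,\qquad S'(n)\le\sigma,\qquad\Phi(n)\le\sigma\sqrt{m/n}\qquad(1\le n\le m).
\end{equation}
Hence $\Lambda\le\sqrt{2m\Delta/\eta}+C\sigma\ln(em/\kappa)$ and $\Phi(2^J)\le\sqrt2\sigma$.

For $q>2$, H\"older's inequality gives $\|\sum_{k\in I}g_k\|_q\le\kappa^{1-1/q}|I|^{1/q}G$. The sums defining $S,S',\Phi$ have at most $3T$ nonzero terms. Thus $S(n),S'(n)\le\sqrt3\sigma(\kappa/n)^{1/2-1/q}$ and $\Phi(2^J)\le C\sigma$. The scales above $\kappa$ now form a geometric series, so $\Lambda\le\sqrt{2m\Delta/\eta}+C_q\sigma$. In both cases Theorem~\ref{general} finishes the proof.
\end{proof}

\subsection{The leading constant for the Euclidean norm}
In this subsection the norm is Euclidean, $\|g_k\|_2\le G$, and the load is at most $\kappa$. From now on,
\[
\sigma=G\sqrt{\kappa T},\qquad U=\ln(m/\kappa).
\]
Doubling the scale at each step loses a constant factor. The next lemma crosses many scales at once.

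\begin{lemma}\label{fourier}
For $1\le n\le n'\le m$, both $|A(n')-A(n)|$ and $|A'(n')-A'(n)|$ are at most
\[
\Big(\frac1\pi\ln\frac{n'}n+C\Big)\sigma\max_{l\le n'}X(l).
\]
\end{lemma}
\begin{proof}
Write $\hat x=\sum_kx_kz^k$, where $z=e^{i\theta}$ and $0<|\theta|\le\pi$. Integrals are taken against $d\theta/2\pi$. Put
\[
y=|1-z|,\qquad P_n=\frac1n\sum_{l=1}^nz^l,\qquad M_n=\frac{1-P_n}{1-z}=\sum_{l=0}^{n-1}\Big(1-\frac ln\Big)z^l,\qquad F_l=\frac{|1-z^l|^2}{ly^2}.
\]
The sequence $w_k-v^n_k$ has transform $M_n\hat\delta$. By Parseval's identity,
\[
|A(n')-A(n)|\le\int|M_{n'}-M_n|\,\|\hat g\|\,\|\hat\delta\|,\qquad S(l)^2=\int F_l\|\hat g\|^2,\qquad X(l)^2=\int F_l\|\hat\delta\|^2.
\]
Cauchy--Schwarz and \eqref{bessel} give $\int F_l\|\hat g\|\|\hat\delta\|\le\sigma X(l)$ for $l\le m$. The same holds for $A',h,S'$. It therefore suffices to bound $|M_{n'}-M_n|$ by a nonnegative combination of $F_1,\dots,F_{n'}$ of total weight at most $\frac1\pi\ln(n'/n)+C$.

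Let $Q_l=\min\{l,1/(ly^2)\}$. Note that $F_l\le4Q_l$ and $|P_l|\le\min\{1,2/(ly)\}$. We claim that, for every $N\ge1$,
\begin{equation}\label{Q}
Q_N\le C\sum_{l=1}^N\frac l{N^2}F_l,\qquad\text{that is,}\qquad\min\{N^2y^2,1\}\le\frac CN\sum_{l=1}^N|1-z^l|^2.
\end{equation}
If $Ny\ge4$, the average of $|1-z^l|^2$ is $2-2\,\mathrm{Re}\,P_N\ge1$. Otherwise $N|\theta|\le2\pi$, so $|1-z^l|\ge2ly/\pi$ for $l\le\max\{1,N/2\}$, and these terms suffice.

The Fourier series $|\sin x|=\frac8\pi\sum_{l\ge1}\frac{\sin^2lx}{4l^2-1}$ at $x=\theta/2$ gives
\[
\frac1y=\sum_{l\ge1}\gamma_lF_l,\qquad\gamma_l=\frac{4l}{\pi(4l^2-1)}=\frac1{\pi l}+O(l^{-3}).
\]
We now check, in three cases, that
\begin{equation}\label{major}
|M_{n'}-M_n|=\frac{|P_n-P_{n'}|}y\le\sum_{l=n}^{n'}\gamma_lF_l+C(Q_n+Q_{n'}).
\end{equation}
If $y\le1/n'$, summing the coefficients of $M_{n'}-M_n$ bounds the left side by $n'=Q_{n'}$. If $y\ge1/n$, it is at most $4/(ny^2)=4Q_n$. In between, it is at most $1/y+2Q_{n'}$, while
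\[
\sum_{l<n}\gamma_lF_l\le Cn=CQ_n,\qquad\sum_{l>n'}\gamma_lF_l\le\frac C{n'y^2}=CQ_{n'}.
\]
Together, \eqref{Q} and \eqref{major} provide the required combination.
\end{proof}

\begin{theorem}\label{sharp}
If $\Delta=0$ and $U\ge2$, then for every $m$-worker schedule and every $w^*\in\Omega$,
\[
\reg\le\frac{B_\psi(w^*,w_0)}\eta+\Big(1+\frac{C\ln U}{\sqrt U}\Big)\frac{\eta\kappa G^2TU^2}{\pi^2}.
\]
\end{theorem}
\begin{proof}
First let $n\le\kappa$. The coefficients in $v_k^1-v_k^n=\sum_{l=1}^{n-1}(1-l/n)\delta_{k-l}$ sum to $(n-1)/2$, and $X(1)\le Y(1)\le\eta G\sqrt T$. So $A(n)-A(1)$ and $A'(n)$ are at most $\eta(n-1)G^2T/2$. Consequently $Y(n)\le\eta\sigma$ and $A'(n)\le\eta\sigma^2/2$.

Let $N=\lceil\sqrt U\rceil$. For $0\le i\le N$ put $n_i=\lceil\kappa e^{iU/N}\rceil$ and $\bar Y_i=\max_{l\le n_i}Y(l)$. Then $n_0=\kappa$, $n_N=m$ and $n_{i+1}/n_i\le2e^{U/N}$. Set $c=\eta\sigma(U/(\pi N)+C)$ with $C\ge1$ large enough. Lemmas~\ref{basic} and~\ref{fourier} give
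\[
\bar Y_{i+1}^2\le\bar Y_i^2+2c\bar Y_{i+1},\qquad A'(n_{i+1})-A'(n_i)\le c\bar Y_{i+1}/\eta.
\]
Define $b_0=c$ and $b_{i+1}=c+\sqrt{c^2+b_i^2}$, so that $b_{i+1}^2-b_i^2=2cb_{i+1}$. Induction shows $\bar Y_i\le b_i$ and $A'(n_i)\le b_i^2/(2\eta)$. Since $\Phi(m)\le\sigma$, \eqref{decomp} with $n=m$ yields
\[
\reg\le B_\psi(w^*,w_0)/\eta+b_N^2/\eta+\sigma b_N.
\]
Finally, $b_i\ge(i+1)c$ and $b_{i+1}\le b_i+c+c^2/(2b_i)$. Hence
\[
b_N\le c(N+2+\ln N)\le\eta\sigma\big(U/\pi+C\sqrt U\ln U\big).\qedhere
\]
\end{proof}

\subsection{A polytope on which the logarithm appears}
For the lower bound we construct a closed path along which projected coordinate steps travel. A sequence is \emph{antiperiodic} if $x_{t+n}=-x_t$ for all $t\in\mathbb Z$. Let $e_1,\dots,e_n,e'_1,\dots,e'_n$ be the standard basis of $\mathbb R^{2n}$, and extend $e_t$ and $e'_t$ antiperiodically. We will take $n=m/\kappa$, so here $U=\ln n$.

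\begin{lemma}\label{polytope}
For all large $n$ there are an antiperiodic sequence $p_t\in\mathbb R^{2n}$ and a number $H_1\ge(1-o(1))U^2/(2\pi^2)$ such that, with $\nu_t=e_t-(p_t-p_{t-1})$, the following hold for all $s,t$:
\begin{itemize}
\item[(a)] $\ip{e_t}{p_t-p_s}\ge0$, $\ \ip{\nu_t}{p_t-p_s}\ge0$, and $\ip{\nu_t}{p_t-p_{t-1}}=0$;
\item[(b)] $H_1=\ip{e_t}{p_{t-1}}\le\ip{\nu_t}{p_t}\le\ip{e_t}{p_t}\le U^2$;
\item[(c)] $\|p_t\|_2\le U\sqrt n$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: kernels.} For $u>0$ write $\xi=e^{-u}$ and $\rho=(1-\xi)/(1+\xi)$. The sequence $K_u(k)=\sum_{j\in\mathbb Z}(-1)^j\rho^{|k+jn|}$ is even and antiperiodic. On $0\le k\le n$ it is decreasing, since there
\[
K_u(k)=\frac{\rho^k-\rho^{n-k}}{1+\rho^n}.
\]
For antiperiodic sequences let $(x*x')(k)=\sum_{l=0}^{n-1}x(l)x'(k-l)$. The transform $\hat x(z)=\sum_{l=0}^{n-1}x(l)z^l$, taken at the roots of $z^n=-1$, is injective and turns convolution into multiplication. We have $\hat K_u=(1-\rho^2)/|1-\rho z|^2$, or equivalently
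\[
\sinh(u)\,\hat K_u=\frac2{4\xi^2/(1-\xi^2)+|1-z|^2}.
\]
Subtracting two such fractions gives
\begin{equation}\label{resolvent}
\sinh(u'-u)\,K_u*K_{u'}=\sinh(u')K_{u'}-\sinh(u)K_u.
\end{equation}
For $1\le k\le n$, and with $\xi=\tanh\zeta$, put
\[
\chi_k(u)=\sinh(u)\big[K_u(k-1)-K_u(k)\big]=(1-\xi)\frac{\rho^{k-1}+\rho^{n-k}}{1+\rho^n}=\frac{\cosh((n+1-2k)\zeta)}{\cosh\zeta\,\cosh n\zeta}.
\]
The last form decreases in $\zeta$, so $\chi_k$ increases in $u$. Using $1-\xi=(1+\xi)\rho$, we also find
\begin{align}
0\le2-2\chi_1&=2\xi\frac{1-\rho^n}{1+\rho^n}\le(1+\xi)\big[K_u(0)-K_u(1)\big],\label{chi1}\\
0\le\chi_1-\chi_k&=(1+\xi)\frac{(\rho-\rho^k)(1-\rho^{n-k})}{1+\rho^n}\le(1+\xi)\big[K_u(1)-K_u(k)\big].\label{chik}
\end{align}

\emph{Step 2: mixing the scales.} Let $u_0=\sqrt U$ and $\gamma=1/(\pi^2(1+e^{-u_0}))$. Set $f(u)=\gamma(u-u_0)$ on $[u_0,U]$ and $f=0$ elsewhere. For smooth $\phi$ on $[u_0,U]$ define
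\[
\mathcal L(\phi)=\iint f(u)f(u')\frac{\phi(u)-\phi(u')}{\sinh(u'-u)}\,du\,du'.
\]
This functional is linear, vanishes on constants and is nonnegative on decreasing functions. Its integrand is bounded and symmetric. Putting $u'=u+x$ and shifting one inner integral, we get
\[
\mathcal L(\phi)=2\int_0^\infty\frac1{\sinh x}\int f(u)\phi(u)\big[f(u+x)-f(u-x)\big]\,du\,dx.
\]
The bracket is at most $2\gamma x$, because the only jump of $f$ is downward. Also $\int_0^\infty x/\sinh x\,dx=\pi^2/4$. Therefore
\begin{equation}\label{L}
\mathcal L(\phi)\le\pi^2\gamma\int f\phi\,du\le\int\frac{f\phi}{1+\xi}\,du\qquad\text{whenever }\phi\ge0.
\end{equation}

Let $H=\int f(u)K_u\,du$, $\Gamma=H*H$ and $D(k)=\Gamma(k-1)-\Gamma(k)$. Both $H$ and $\Gamma$ are even, and $H$ decreases on $[0,n]$. By \eqref{resolvent}, $D(k)=\mathcal L(-\chi_k)\ge0$ for $1\le k\le n$. Applying \eqref{L} to \eqref{chi1} and \eqref{chik} gives
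\begin{equation}\label{D}
2D(1)\le H(0)-H(1),\qquad D(k)-D(1)\le H(1)-H(k)\quad(1\le k\le n).
\end{equation}

\emph{Step 3: the path.} Put $x_t=\sum_{l=0}^{n-1}H(l)e_{t-l}$. Then $\ip{e_t}{x_{t-k}}=H(k)$ and $\ip{x_t}{x_{t-k}}=\Gamma(k)$, so
\[
E(k):=\ip{e_t-x_t+x_{t-1}}{x_t-x_{t-k}}=H(0)-H(k)-D(1)-D(k).
\]
By \eqref{D}, $E(k)\ge E(1)\ge0$ for $1\le k\le n$. For $1\le j<n$ we have $H(-j)\le H(1)$ and $D(-j)=-D(j+1)\le D(1)$, so $E(-j)\ge E(1)$ too. Hence $E(k)\ge E(1)$ unless $2n$ divides $k$.

Define $p_t=x_t+\beta e'_t$ with $\beta^2=E(1)/2$. Then
\[
\ip{\nu_t}{p_t-p_{t-k}}=E(k)-\beta^2\ip{e'_t-e'_{t-1}}{e'_t-e'_{t-k}}.
\]
The last inner product is at most $2$, with equality at $k=1$. If $2n$ divides $k$, then $p_{t-k}=p_t$. Together with $H(k)\le H(0)$, this proves (a).

Let $H_1=H(1)$. We have $\ip{\nu_t}{p_t}=H(0)-D(1)-\beta^2=\frac12(H(0)+H(1))$ and $H(0)\le\int f\le U^2/(2\pi^2)$. This proves (b). Further, $K_u(1)\ge0$ for all $u$, and $K_u(1)\to1$ uniformly on $[\sqrt U,U-\sqrt U]$, where $\xi\to0$ and $n\xi\to\infty$. So $H_1\ge(1-o(1))U^2/(2\pi^2)$.

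Finally, $\sum_{k=0}^{n-1}K_u(k)^2\le2/(1-\rho^2)\le2e^u$. Hence
\[
\|x_t\|_2\le\frac U{\pi^2}\int_0^U\sqrt2\,e^{u/2}\,du\le\tfrac12U\sqrt n.
\]
Since $\beta^2\le H(0)/2\le U^2/4$, (c) follows.
\end{proof}

\subsection{The sharp worst-case regret}
Take $\psi=\frac12\|\cdot\|_2^2$. For a step size $\eta$, consider all runs of \eqref{update} of length $T$, in any dimension, with an $m$-worker schedule, $\mathrm{diam}\,\Omega\le R$, $\Delta=0$, $\|g_k\|_2\le G$ and load at most $\kappa$. Let $W(\eta)$ be the supremum of $\reg$ over these runs and over $w^*\in\Omega$.

\begin{theorem}\label{exact}
Suppose that $\kappa$ divides $m$, that $m/\kappa\to\infty$, and that $T/(m\ln^2(m/\kappa))\to\infty$. Then
\[
\inf_{\eta>0}W(\eta)=\Big(\frac{\sqrt2}\pi+o(1)\Big)RG\sqrt{\kappa T}\,\ln\frac m\kappa.
\]
For each $\eta$, the lower bound is attained with fixed delay, $r=0$, a polytope in $\mathbb R^{4m/\kappa}$, and linear losses with three nonzero coefficients.
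\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{sharp} with $\eta=\pi R/(\sqrt2\sigma U)$.

For the lower bound, fix $\varepsilon\in(0,\frac12)$, let $\eta>0$ be arbitrary, and apply Lemma~\ref{polytope} with $n=m/\kappa$. Set
\[
G_1=G\sqrt{1-2\varepsilon^2},\quad G_2=\varepsilon G,\quad R'=R\sqrt{1-4\varepsilon^2},\quad\ell=\min\Big\{\eta\kappa G_1,\frac{\varepsilon^2R}{U^2\sqrt n}\Big\},\quad b=\frac{G_1\ell H_1}{G_2},\quad b'=\frac{R'}{\sqrt n}.
\]
Let $\mathbf 1\in\mathbb R^n$ be the all-ones vector. The domain is the product of a pyramid and a cube:
\[
\Omega=\Omega_1\times[0,b']^n,\qquad\Omega_1=\mathrm{conv}\big(\{(\ell p_t,0):t\in\mathbb Z\}\cup\{(0,b\mathbf1)\}\big)\subset\mathbb R^{2n}\times\mathbb R^n.
\]
By (b) and (c), $\Omega_1$ lies in the ball of radius $\varepsilon R$, so $\mathrm{diam}\,\Omega\le R$. Let $d_t$ be the standard basis of $\mathbb R^n$, extended with period $n$. Take $\tau(k)=k-m$, $L_k=\ip{g_k}{\cdot}$ and
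\[
g_k=-(G_1e_t,G_2d_t,G_2d_t)\ \text{ with }t=\lceil k/\kappa\rceil,\qquad w_0=(\ell p_0,0,0),\qquad w^*=(0,b\mathbf1,b'\mathbf1).
\]
The gradients have norm $G$ and the load is $\kappa$. The update is a Euclidean projection, so the two factors evolve separately and their regrets add.

\emph{The pyramid.} We show that the iterate circles the base and never moves toward the apex. Suppose that before a step in block $t$ it equals $(\ell p_{t-1}+\alpha\ell(p_t-p_{t-1}),0)$ with $\alpha\in[0,1]$. We claim that the step replaces $\alpha$ by $\alpha'=\min\{1,\alpha+\eta G_1/\ell\}$.

The unprojected point minus the claimed point is $\eta(G_1\mu,G_2d_t)$, where
\[
\mu=\lambda\nu_t+(1-\lambda)e_t,\qquad\lambda=\frac{(\alpha'-\alpha)\ell}{\eta G_1}\in[0,1],
\]
and $\lambda=1$ unless $\alpha'=1$. By (a), the claimed point maximizes the linear functional $(G_1\mu,G_2d_t)$ over the base, with value $G_1\ell\ip\mu{p_t}$. By (b), this is at least $G_1\ell H_1=G_2b$, the value at the apex. So the claimed point maximizes the functional over $\Omega_1$, and is therefore the projection.

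Since $\eta G_1/\ell\ge1/\kappa$, block $t$ ends at $(\ell p_t,0)$, and the induction continues. The values of $\alpha$ are the same in every block. Hence, for $k>m$, the pyramid component of $w_{k-m}$ is the negative of that of $w_k$, and by (b) its loss is at least $G_1\ell H_1$. For $k\le m$ the loss is at least $-G_1\ell U^2$, by (a) and (b). The apex has loss $-G_1\ell H_1$ at every step. The regret in this factor is thus at least
\begin{equation}\label{low1}
G_1\ell\big[(2T-m)H_1-mU^2\big]\ge\frac{1-o(1)}{\pi^2}\min\Big\{\eta\kappa G_1^2TU^2,\ \frac{\varepsilon^2RG_1T}{\sqrt n}\Big\},
\end{equation}
where $o(1)$ does not depend on $\eta$.

\emph{The cube.} Each coordinate is visited at least $N=\kappa\lfloor T/m\rfloor\ge T/(2n)$ times. After $i$ visits it equals $\min\{b',i\eta G_2\}$, and a stale value is no larger. The regret in this factor is at least
\begin{equation}\label{low2}
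nG_2\sum_{i=0}^{N-1}(b'-i\eta G_2)_+\ge\frac{nG_2b'}2\min\Big\{\frac{b'}{\eta G_2},N\Big\}\ge\min\Big\{\frac{R'^2}{2\eta},\ \frac{G_2R'T}{4\sqrt n}\Big\}.
\end{equation}

Now $T/\sqrt n=\sqrt{\kappa T}\sqrt{T/m}$ and $\sqrt{T/m}/U\to\infty$. So the second entry of each final minimum in \eqref{low1} and \eqref{low2} eventually exceeds $100R\sigma U$, and we are done if either minimum is attained there. Otherwise the arithmetic--geometric mean inequality gives
\[
W(\eta)\ge(1-o(1))\Big(\frac{\eta\kappa G_1^2TU^2}{\pi^2}+\frac{R'^2}{2\eta}\Big)\ge(1-o(1))\frac{\sqrt2}\pi R'G_1\sqrt{\kappa T}\,U.
\]
This holds uniformly in $\eta$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\section{Conclusion and future work}
The sparsity that asynch-COMID preserves for the network also protects it against delay. For load $\kappa$, the factor $\sqrt m$ in its Euclidean regret improves to $\sqrt\kappa\ln(em/\kappa)$, on every convex domain and for every convex regularizer. The logarithm is present even when concurrent gradients have disjoint supports, and its asymptotic coefficient is $\sqrt2/\pi$.

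We treated constant step sizes, and our tuning uses $\kappa$, $m$ and $T$. We leave open whether an adaptive step size attains the same constant. It would also be useful to know which common constraints and regularizers avoid the logarithm.

\begin{thebibliography}{99}
\bibitem{CLZ} D. Cheng, S. Li and Y. Zhang, ``Asynchronous COMID: The theoretic basis for transmitted data sparsification tricks on Parameter Server,'' arXiv:1709.02091, 2017.
\bibitem{WO} M. Weinberger and E. Ordentlich, ``On delayed prediction of individual sequences,'' \emph{IEEE Trans. Inform. Theory}, 2002.
\bibitem{LSZ} J. Langford, A. Smola and M. Zinkevich, ``Slow learners are fast,'' \emph{NIPS}, 2009.
\bibitem{QK} K. Quanrud and D. Khashabi, ``Online learning with adversarial delays,'' \emph{NIPS}, 2015.
\bibitem{JGS16} P. Joulani, A. Gy\"orgy and C. Szepesv\'ari, ``Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms,'' \emph{AAAI}, 2016.
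\bibitem{RAR} A. Ryabchenko, I. Attias and D. M. Roy, ``A reduction from delayed to immediate feedback for online convex optimization with improved guarantees,'' arXiv:2602.02634, 2026.
\bibitem{MS} H. B. McMahan and M. Streeter, ``Delay-tolerant algorithms for asynchronous distributed online learning,'' \emph{NIPS}, 2014.
\bibitem{Hogwild} F. Niu, B. Recht, C. R\'e and S. Wright, ``Hogwild!: A lock-free approach to parallelizing stochastic gradient descent,'' \emph{NIPS}, 2011.
\bibitem{DJM} J. Duchi, M. Jordan and H. B. McMahan, ``Estimation, optimization, and parallelism when data is sparse,'' \emph{NIPS}, 2013.
\bibitem{PLL} F. Pedregosa, R. Leblond and S. Lacoste-Julien, ``Breaking the nonsmooth barrier: A scalable parallel method for composite optimization,'' \emph{NIPS}, 2017.
\bibitem{JGS19} P. Joulani, A. Gy\"orgy and C. Szepesv\'ari, ``Think out of the `box': Generically-constrained asynchronous composite optimization and hedging,'' \emph{NeurIPS}, 2019.
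\bibitem{COMID} J. Duchi, S. Shalev-Shwartz, Y. Singer and A. Tewari, ``Composite objective mirror descent,'' \emph{COLT}, 2010.
\bibitem{Flas} G. Flaspohler, F. Orabona, J. Cohen, S. Mouatadid, M. Oprescu, P. Orenstein and L. Mackey, ``Online learning with optimism and delay,'' \emph{ICML}, 2021.
\bibitem{McM} H. B. McMahan, ``Follow-the-regularized-leader and mirror descent: Equivalence theorems and L1 regularization,'' \emph{AISTATS}, 2011.
\bibitem{Dekel} O. Dekel, R. Gilad-Bachrach, O. Shamir and L. Xiao, ``Optimal distributed online prediction using mini-batches,'' \emph{JMLR}, 2012.
\bibitem{SZ} O. Shamir and T. Zhang, ``Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes,'' \emph{ICML}, 2013.
\bibitem{KS} B. Kashin and A. Saakyan, \emph{Orthogonal Series}, American Mathematical Society, 1989.
\bibitem{Mathias} R. Mathias, ``The Hadamard operator norm of a circulant and applications,'' \emph{SIAM J. Matrix Anal. Appl.}, 1993.
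\bibitem{THG} A. Taylor, J. Hendrickx and F. Glineur, ``Exact worst-case performance of first-order methods for composite convex optimization,'' \emph{SIAM J. Optim.}, 2017.
\end{thebibliography}
\end{document}
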